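# How Many Erdős–Rényi Blocks Does a Stochastic Block Model Have?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sequential multiple test (SMT) of Jha, Li and Barnett accepts a partition of a network when the second eigenvalue of every part looks like that of an Erdős–Rényi graph. We ask for the smallest number of parts in any partition that passes such a test, allowing a small tolerance. For a stochastic block model with $K\to\infty$ equal communities and signal-to-noise ratio $\theta^2$, the answer is asymptotically $\min(K,\lceil\theta^2\rceil)$. Thus, over a wide range, the number of Erdős–Rényi blocks measures the signal strength and not the number of communities. For unequal communities we obtain a variational formula. When $\theta^2/K$ has a limit above one, we find the minimum exactly, which gives a sharp threshold for SMT to reject every under-fitted partition. The partitions attaining our bounds do not depend on the observed edges. The main work is to show that searching all partitions gains nothing, because concealing $J$ outlying eigenvalues in a subgraph on $N$ nodes has probability at most $e^{-cNJ}$, even in sparse networks.

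## 1 Introduction

### 1.1 Motivation

Jha, Li and Barnett (2025) [1] estimate the number of communities by counting Erdős–Rényi blocks. For $k=1,2,\dots$, their SMT procedure clusters the nodes into $k$ groups and compares the second eigenvalue of each induced subgraph with its Erdős–Rényi value. It stops when all groups pass. The edges between groups do not enter the test.

The procedure presumes that $K$ communities cannot be arranged into fewer than $K$ groups that all pass. Since the clustering step is left to the user, this is a statement about a graph parameter: the least number of parts in a partition whose induced subgraphs all satisfy a Ramanujan-type bound. We determine this parameter for stochastic block models. To our knowledge it has not been studied before.

### 1.2 Stochastic Block Models

In the stochastic block model (SBM) of Holland et al. (1983) [2], the adjacency matrix is a low-rank mean plus independent noise. The transition at which the mean produces an outlying eigenvalue goes back to Baik et al. (2005) [3]. We use the resolvent criterion for it found in Benaych-Georges and Nadakuditi (2011) [4]; see Han et al. (2023) [5] for SBMs. These results describe one subgraph fixed in advance, whereas we must control exponentially many.

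The probability that an outlier is displaced was studied by Maïda (2007) [6] and Benaych-Georges et al. (2012) [7]. Husson and Ko (2022) [8] treated growing rank in Gaussian models, where the large deviation speed is the dimension times the rank. We prove an upper bound at this speed for sparse Bernoulli matrices. Our question is also related to matrix paving, see Marcus et al. (2015) [9], except that here each part is judged against its own size and density.

### 1.3 Estimating the Number of Communities in SBM

Bickel and Sarkar (2016) [10] used an Erdős–Rényi eigenvalue test as a stopping rule for recursive splitting. Lei (2016) [11] tested the residual of the whole adjacency matrix. His power bound holds for every under-fitted labelling, and is effective when $n(p-q)^2\gg K^4$, where $p$ and $q$ are the edge probabilities within and between communities. Hu et al. (2026) [12] sharpened his null theory, and Wu et al. (2026) [13] gave an eigengap test that needs no labels. For SMT, the power theorem in [1] is stated for $K=O(\log n)$ in semi-sparse networks and for $K$ below $n^{1/4}$ in dense ones. None of these works determines when an under-fitted partition can pass a test of its diagonal blocks.

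We make three contributions: i) we show that every large induced subgraph that passes the test has one of two shapes, ii) we compute the least number of parts, asymptotically for unequal communities and exactly in two regimes for equal ones, and iii) we find the sharp threshold for power against all under-fitted partitions. It is of order $n(p-q)^2/q\asymp K^3$, and its constant depends on the out-in ratio $q/p$.

*Organization of the Paper.* Section 2 defines the model and two competing partitions, and collects the results that we borrow. Section 3 states the theorems and compares them with earlier work. Section 4 discusses their limits. All proofs are in the Supplement, which follows Section 4.

## 2 Preliminaries

### 2.1 Stochastic Block Model

The $n$ nodes form communities $C_1,\dots,C_K$ of sizes $n_1,\dots,n_K$. Edges are independent, with probability $p_l=q+\Delta_l$ inside $C_l$ and $q$ between communities. There are no loops, and all parameters may depend on $n$. Let $A$ be the adjacency matrix, and put
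$$\sigma^2=q(1-q),\qquad \Delta=\max_l\Delta_l,\qquad \theta_l=\frac{n_l\Delta_l}{\sigma\sqrt n},\qquad \theta=\max_l\theta_l .$$
Throughout the paper we assume the following for a constant $L$.

- **A1 (Balancedness):** $K\to\infty$ and $n/(LK)\le n_l\le Ln/K$.
- **A2 (Out-in ratio):** $0<\Delta/L\le\Delta_l$, $\Delta\le Lq$, and $p_l\le 1/2-1/L$.
- **A3 (Degree and signal):** $nq/K\ge(\log n)^5$ and $\theta\ge1$.

The model is *symmetric* if $n_l=n/K$ and $p_l=p$ for all $l$. In that case
$$\theta^2=\frac{n(p-q)^2}{K^2q(1-q)},$$
and $\theta=1$ is the Kesten–Stigum threshold. For the symmetric model we also define
$$r=\sqrt{\frac{p(1-p)}{q(1-q)}},\qquad \beta_n=\frac pq\left[\Big(2r-\frac1r\Big)\frac{\sqrt K}{\theta}-1\right].$$

Eigenvalues are listed in decreasing order, and "whp" means with probability tending to one. For a node set $S$, we write $N=|S|$, $A_S$ for the principal submatrix, and $\hat p_S$ for the edge density.

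**Definition 2.1.** A set $S$ is *$\tau$-acceptable* if $N=1$ or
$$\lambda_2(A_S)\le(2+\tau)\sqrt{N\hat p_S(1-\hat p_S)}. \tag{1}$$
The *block number* $R_\tau$ is the least number of parts in a partition of the nodes into $\tau$-acceptable sets.

At level $\alpha$ and with $k$ parts, SMT uses (1) with the vanishing tolerance
$$\tau=\frac1{N\hat p_S}+t_{1-\alpha/k}N^{-2/3}, \tag{2}$$
where $t_{1-\alpha/k}$ is a Tracy–Widom quantile. It passes to the complement graph if $\hat p_S>1/2$, which by A2 will not occur for the sets that we examine. For fixed $\alpha$, let $R_{\rm SMT}$ be the least number of parts in a partition accepted by SMT. Whatever clustering method is used, the SMT estimate is at least $R_{\rm SMT}$.

### 2.2 Main Idea

Suppose that a fixed set of $N$ nodes contains $m\ll N$ nodes of $C_l$, and that no community dominates it. Those nodes create an outlier only if $m\Delta_l>\sigma\sqrt N$. Dividing every community evenly among $k$ parts reduces the left side by a factor $k$ and the right side by only $\sqrt k$. Hence about $\theta^2$ parts conceal all the communities, however many there are.

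A strong community may be cheaper to keep in a part of its own, while it lends some nodes to the other parts to raise their noise level. To account for this, define
$$M(t)=\sum_l\frac{n_l}{n}\min\Big(1,\frac t{\theta_l}\Big),\qquad 
\Psi=\inf_{t>0}\left\{\#\{l:\theta_l>t\}+\frac{t^2}{M(t)}\right\}.$$
We always have $\Psi\le\min(K,\theta^2)$ and $\Psi\asymp\min(K,\theta^2)$. In the symmetric model $\Psi=\min(K,\theta^2)$.

A second way to save parts is to conceal a few communities inside the others. This gives two constructions, in which all divisions are made as evenly as possible.

**Shuffle$(t,\varepsilon)$.**
1. Put into a pool all of each community with $\theta_l\le t$, and a fraction $(1-\varepsilon/2)t/\theta_l$ of each other community.
2. Make the remainder of each community with $\theta_l>t$ a part.
3. Form $\lceil(1+\varepsilon)t^2/M(t)\rceil$ further parts, dividing the pooled nodes of each community evenly among them.

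**Absorb$(j)$.** Start with $K-j$ communities as parts, and divide each of the other $j$ communities evenly among them.

### 2.3 Borrowed Results

We use Bernstein's inequality, for scalars and for vectors, and the following four results.

**(B1)** (Latała et al. (2018) [14], Section 4.) Let $H$ be a symmetric $N\times N$ matrix with independent centered entries, $|H_{ij}|\le b$ and $\sum_j\mathbb EH_{ij}^2\le1$. For each $\eta>0$, $\mathbb P(\|H\|>2+\eta)\le Ne^{-c_\eta/b^2}$.

**(B2)** (Talagrand (1995) [15].) A convex 1-Lipschitz function $f$ of independent variables in $[0,1]$ satisfies $\mathbb P(|f-\mathbb Ef|>t)\le Ce^{-ct^2}$.

**(B3)** (Klein and Rio (2005) [16].) Let $\xi_e$ be independent and centered, with $|\xi_e|\le1$. Let $Z=\sup_a\sum_ea_e\xi_e$ over a family with $|a_e|\le b$ and $\sum_ea_e^2\mathbb E\xi_e^2\le V$. Then
$$\mathbb P(|Z-\mathbb EZ|>t)\le2\exp\left(-\frac{t^2}{2V+4b\,\mathbb EZ+3bt}\right).$$

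**(B4)** (Erdős et al. (2012) [17], Bloemendal et al. (2014) [18].) Let $H$ be symmetric with independent centered entries, $|H_{ij}|=O(N^{-1/2})$, $\mathbb EH_{ij}^2\asymp1/N$ and $\sum_j\mathbb EH_{ij}^2=1$. Put $g(z)=(z-\sqrt{z^2-4})/2$. Fix $\omega,D>0$, deterministic unit vectors $x,y$, and $z\in[2+N^{-2/3+\omega},3]$. For large $N$, with probability at least $1-N^{-D}$, we have $\|H\|<z$ and
$$|x^T(z-H)^{-1}y-g(z)x^Ty|\le N^{-1/2+\omega}(z-2)^{-1/4}.$$

## 3 Main Results

### 3.1 Asymptotic Acceptance

**Theorem 3.1.** Fix $\tau>0$ and $\varepsilon\in(0,1)$. In each of the following partitions, whp all parts are $\tau$-acceptable:

i) the true partition;

ii) Shuffle$(t,\varepsilon)$, if $\min_l\theta_l\le t\le\theta$ and $t^2/M(t)\le K$;

iii) Absorb$(j)$ in the symmetric model, if $\theta^2\asymp K$ and $j\le\beta_n$ is a fixed positive integer.

### 3.2 Asymptotic Power

We next consider sets that may be chosen after looking at the network. Fix $\delta\in(0,1/2)$, and call $S$ *large* if $N\ge\delta n/K$. Put $w_S=\sigma\sqrt N/\Delta$, which is $o(N)$ for large sets. Given a constant $C_0$, call a large set

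- *thin* if $|S\cap C_l|\le C_0w_S$ for every $l$;
- *hosted by $C_l$* if $|S\setminus C_l|\le C_0w_S$. The nodes of $S\setminus C_l$ are its *guests*.

A set hosted by $C_l$ is *full* if $|C_l\setminus S|\le n_l/\sqrt K$.

**Theorem 3.2 (Structure of Acceptable Sets).** There is $C_0=C_0(L)$ with the following property. For every $\varepsilon>0$ there are $\tau_0,C_1>0$ such that whp every large $\tau_0$-acceptable set $S$ is thin or hosted, and:

a) If $S$ is thin, at most $C_1\log(e^2n/N)$ communities are *heavy* in $S$, meaning that $\Delta_l|S\cap C_l|>(1+\varepsilon)\sigma\sqrt N$.

b) If the model is symmetric and $S$ is full, then for every $d\ge1$ the number $w$ of its guests from any $d$ communities satisfies
$$\Delta w\Big(\frac qp+\frac1d\Big)\le\Big(2r-\frac1r+\varepsilon\Big)\sigma\sqrt{n/K}.$$

Part a) says that a search over all sets can violate the bound for a fixed set in only logarithmically many of the $K$ communities.

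### 3.3 The Number of Erdős–Rényi Blocks

In the next three statements, $\tau>0$ is fixed and sufficiently small in terms of $L$ and the constants in the statement.

**Theorem 3.3 (Unequal Communities).** If $\theta\to\infty$, then for every $\varepsilon>0$, whp
$$(1-\varepsilon)\Psi\le R_\tau\le(1+\varepsilon)\Psi.$$

**Theorem 3.4 (Equal Communities).** In the symmetric model, the following hold whp.

i) If $\theta^2\to c\in(1,\infty)$ and $c$ is not an integer, then $R_\tau=\lceil c\rceil$.

ii) If $\theta\to\infty$ and $\varepsilon>0$, then $|R_\tau/\min(K,\theta^2)-1|\le\varepsilon$.

iii) If $\theta^2/K\to c\in(1,\infty]$ and $\beta_n\to\beta$, where $\beta$ is not a positive integer, then
$$R_\tau=K-\max(0,\lfloor\beta\rfloor).$$

**Corollary 3.5 (Sharp Threshold).** In the symmetric model, fix $\varepsilon>0$ and put
$$\theta_*^2=K\max(1,\kappa^2),\qquad \kappa=\frac{2r-1/r}{1+q/p}.$$
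If $\theta^2\ge(1+\varepsilon)\theta_*^2$, then $R_\tau=K$ whp. If $\theta^2\le(1-\varepsilon)\theta_*^2$, then $R_\tau<K$ whp.

When $p\to0$ we have $r^2\sim p/q$, and the condition $\kappa>1$ becomes $2r^3-r^2-r-1>0$. The threshold is therefore set by Absorb when the out-in ratio is below about $0.657$, and by Shuffle when it is above.

Our last theorem concerns the critical values actually used by SMT.

**Theorem 3.6 (Vanishing Tolerance).** All the lower bounds on $R_\tau$ above hold for $R_0$ and $R_{\rm SMT}$. In particular, if $\theta^2\ge(1+\varepsilon)\theta_*^2$ in the symmetric model, then whp SMT rejects every partition with fewer than $K$ parts. If the model is symmetric, $q\ge1/L$ and $K\le n^{1/4}$, then Theorem 3.4 and Corollary 3.5 hold in full for $R_0$ and $R_{\rm SMT}$.

### 3.4 Comparisons

#### 3.4.1 Methodological Comparison

Communities produce outliers in the whole adjacency matrix once $\theta>1$. A test of the diagonal blocks needs $\theta^2$ of order $K$ before it excludes all smaller partitions. Between these two levels, a correct answer relies on the clustering step never proposing an under-fitted partition that would pass.

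For example, one simulation in [1] has $n=5000$, $K=20$, degree $400$ and out-in ratio $0.4$, and SMT returns $20$ in 94% of the runs. There $\theta^2\approx2.26$, and our asymptotic formula gives a block number of three.

#### 3.4.2 Theoretical Comparisons

For fixed $q<p<1/2$, Theorem 3.6 gives power against all under-fitted partitions whenever
$$K^3\le(1-\varepsilon)\frac{n(p-q)^2}{q(1-q)\max(1,\kappa^2)}.$$
This raises the exponent $1/4$ in the power statement of [1] to $1/3$. For a fixed out-in ratio in a sparse network, it allows $K$ up to a constant times $(nq)^{1/3}$, in place of $K=O(\log n)$, and it covers polylogarithmic degrees. By Corollary 3.5, the constant is optimal for the test with any small fixed tolerance.

## 4 Discussion

The least number of Erdős–Rényi blocks equals the number of communities above an explicit signal-to-noise ratio of order $K$. For $\theta^2<K$ it is asymptotically the signal-to-noise ratio, rounded up.

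Our results have three limits. First, outside the dense regime of Theorem 3.6, the upper bounds need a positive tolerance; we have not proved that the constructions pass at the Tracy–Widom scale there. Second, we need $K\to\infty$. For fixed $K$ the exceptions in Theorem 3.2 a) may include every community, and we do not determine the thresholds. Third, we do not cover a vanishing out-in ratio, for which Absorb may save an unbounded number of parts.

## Supplement

Constants $c,C$ do not depend on $n$ or $S$, and all error terms are uniform over the sets considered. Write $W=A-\mathbb EA$ and
$$P=q\mathbf 1\mathbf 1^T+\sum_l\Delta_l\mathbf 1_{C_l}\mathbf 1_{C_l}^T,\qquad\text{so that}\qquad A=P+W-\operatorname{diag}(P).$$
Let $\|Y\|_{\rm row}$ be the largest Euclidean norm of a row of $Y$. For a large set $S$, put $\mu=N\sigma^2$. Assumptions A1–A3 give
$$\mu\ge c(\log n)^5,\qquad w_S\asymp\frac nK\cdot\frac{\sqrt{N/n}}{\theta},\qquad \frac{w_S}N=O(K^{-1/2}),\qquad\frac1{w_S}\le\frac{C\sqrt\mu}N. \tag{3}$$
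Define $\nu=\sqrt\mu$ if $S$ is thin, and $\nu=\sqrt{Np_l(1-p_l)}$ if $S$ is hosted by $C_l$.

### S.1 Edge Counts and the Two Shapes

By Bernstein's inequality and a union bound, whp all sets $U,T$ of a common size $w$ satisfy
$$|\mathbf 1_U^TW\mathbf 1_T|\le Cw\Big(\sqrt{qw\log(en/w)}+\log(en/w)\Big). \tag{4}$$
We work on this event. Taking $U=T=S$ shows that, for every large $S$, $\hat p_S$ is within $o(q)$ of the average edge probability in $S$. Hence $\hat p_S<1/2$ and $N\hat p_S\asymp\mu$. For thin and hosted sets,
$$\sqrt{N\hat p_S(1-\hat p_S)}=(1+o(1))\nu. \tag{5}$$

Suppose that a large set $S$ is neither thin nor hosted. Then for some $l$ there are $U\subset S\cap C_l$ and $T\subset S\setminus C_l$, both of size $w=\lfloor C_0w_S\rfloor$. Compress $A$ to the span of $\mathbf 1_U$ and $\mathbf 1_T$. The compression of $P$ dominates
$$w\begin{pmatrix}p_l&q\\q&q\end{pmatrix},$$
whose smaller eigenvalue is at least $wq\Delta_l/(p_l+q)\ge c_LC_0\sqrt\mu$.

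By (3), $(w/N)\log(en/w)=O(K^{-1/2}\log K)$, so (4) shows that the compression of $W$ has norm $o(\sqrt\mu)$. Interlacing gives $\lambda_2(A_S)\ge(c_LC_0-o(1))\sqrt\mu$. If $C_0$ is large in terms of $L$, then $S$ is not 1-acceptable. This proves the first assertion of Theorem 3.2.

### S.2 The Resolvent of a Fixed Set

Let $S$ be a deterministic thin or hosted set, for any value of $C_0$. Put $\varrho_i=1$, except that $\varrho_i=\sigma^2/(p_l(1-p_l))\le1$ for the guests of a set hosted by $C_l$. Define
$$H=W_S/\nu,\qquad G(z)=(z-H)^{-1},\qquad\Gamma(z)=\operatorname{diag}\Big(\frac1{z-\varrho_ig(z)}\Big).$$

**Lemma S.1.** Fix $z>2$ and $\eta>0$. Let $X$ be a deterministic $N\times J$ matrix with orthonormal columns, where $J=o(\mu)$. With probability $1-o(1/n)$,
$$\|H\|\le\frac{z+2}2,\qquad\|X^T(G-\Gamma)X\|\le\eta,\qquad\|GX\|_{\rm row}\le C\Big(\|X\|_{\rm row}+\sqrt{\frac{J\log n}N}\Big).$$

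**Proof.** All entries of $H$ have variance $O(1/N)$, and all but $o(N)$ of those in row $i$ have variance $\varrho_i/N$. By (B1), the event $\Omega$ that the first bound holds has probability at least $1-Ne^{-c\mu}$.

Let $h_i$ be column $i$ of $H$ without its diagonal entry, and let a superscript $(i)$ denote deletion of node $i$. The Schur complement formulas are
$$G_{ii}^{-1}=z-h_i^TG^{(i)}h_i,\qquad (Gx)_i=G_{ii}\big(x_i+h_i^TG^{(i)}x^{(i)}\big). \tag{6}$$

First replace $z$ by a fixed nonreal number. Given the minor, $h_i^TG^{(i)}h_i$ has variance $O(1/\mu)$ and mean $\varrho_iN^{-1}\operatorname{tr}G^{(i)}+o(1)$. The semicircle law therefore gives $G_{ii}-\Gamma_{ii}\to0$ in $L^2$, uniformly in $i$. For a unit vector $x$, the variable $h_i^TG^{(i)}x^{(i)}$ is centered and has $L^2$ norm $O(N^{-1/2})$. Thus
$$\mathbb E(Gx)_i=\Gamma_{ii}x_i+o(|x_i|+N^{-1/2}),$$
and $\mathbb E[x^TGx\,1_\Omega]-x^T\Gamma x\to0$ uniformly in $x$. Vitali's theorem extends this to our real $z$.

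On $\Omega$, the quantity $x^TGx$ equals
$$\sup_{\|y\|\le2/(z-2)}\{2x^Ty-y^T(z-H)y\}.$$
This is a convex function of the edge indicators, with Lipschitz constant $O(\mu^{-1/2})$. It is $O(N)$ everywhere, so its mean is $x^T\Gamma x+o(1)$. By (B2), it differs from $x^T\Gamma x$ by more than $\eta/2$ with probability at most $Ce^{-c\mu}$. A $1/4$-net of the unit sphere in the range of $X$, of size at most $9^J$, gives the second bound.

For the third bound we use a leave-one-out argument, as in Abbe et al. (2020) [19]. Put $Y=GX$ and $Y^{(i)}=G^{(i)}X^{(i)}$. Their rows satisfy $Y_j=Y_j^{(i)}+(G^{(i)}h_i)_jY_i$ for $j\ne i$. Hence, on $\Omega$, $\|Y^{(i)}\|_{\rm row}\le C\|Y\|_{\rm row}$ and $\|Y^{(i)}\|_F^2\le CJ$. Apply Bernstein's inequality to $h_i^TY^{(i)}$, given the minor. By (6), with probability $1-O(n^{-2})$,
$$\|Y\|_{\rm row}\le C\Big(\|X\|_{\rm row}+\sqrt{\frac{J\log n}N}+\frac{\log n}{\sqrt\mu}\|Y\|_{\rm row}\Big).$$
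The last term is absorbed into the left side. ∎

### S.3 The Cost of Concealing Outliers

The next proposition turns a statement of probability $1/2$ into one strong enough for a union bound over sets.

**Proposition S.2.** Fix $B,\eta>0$. Let $S$ be a deterministic large set, and let $v$ be the indicator of a fixed subset containing at least half of its nodes. Let $1\le J\le\sqrt\mu$ and $0\le\ell\le B\sqrt\mu$. Define
$$\mathcal Y=\Big\{Y\in\mathbb R^{N\times J}:\ Y^TP_Sv=0,\ \ \|Y\|\le B,\ \ \|Y\|_{\rm row}^2\le B\sqrt\mu/N\Big\},$$
$$F=\sup_{Y\in\mathcal Y}\operatorname{tr}Y^T(P_S+W_S-\ell)Y.$$
If $\mathbb P(F\ge\eta J\sqrt\mu)\ge1/2$, then for large $n$,
$$\mathbb P(\lambda_2(A_S)\le\ell)\le e^{-cNJ},\qquad c=c(B,\eta,L)>0.$$

**Proof.** We establish three estimates, each failing with probability at most $e^{-cNJ}$.

*Step 1.* For a nonempty subset of $\mathcal Y$, let $Z$ be the supremum over that subset of
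$$\operatorname{tr}Y^TW_SY=\sum_{i<j}2\langle Y_i,Y_j\rangle W_{ij}.$$
In (B3) we may take $b=C\sqrt\mu/N$. We may also take $V=CJ\mu/N$, because $\|YY^T\|_F^2\le B^4J$. By (B1), $\mathbb EZ\le B^2J\,\mathbb E\|W_S\|\le CJ\sqrt\mu$. Therefore
$$\mathbb P\big(|Z-\mathbb EZ|>\eta J\sqrt\mu/8\big)\le2e^{-cNJ}.$$

Split $\mathcal Y$ according to the integer part of $\operatorname{tr}Y^T(P_S-\ell)Y$. There are $O(n^2)$ classes, and $N\gg\log n$. A union bound shows that $F$ is within $\eta J\sqrt\mu/4$ of a deterministic number, except with probability $e^{-cNJ}$. By the hypothesis, that number is at least $3\eta J\sqrt\mu/4$. Hence
$$F\ge\eta J\sqrt\mu/2. \tag{7}$$

*Step 2.* For $Y\in\mathcal Y$, the norm $\|Y^TW_Sv\|$ is at most
$$Z'=\sup\{y^TW_Sv:\ \|y\|\le B,\ \|y\|_\infty^2\le B\sqrt\mu/N\}.$$
Here (B3) applies with $b=C\mu^{1/4}N^{-1/2}$, $V=C\mu$ and $\mathbb EZ'\le C\sqrt{N\mu}$. Take $t=\sqrt{NJ}\,\mu^{2/3}$. Since $J\le\sqrt\mu$, the denominator in (B3) is $O(\mu^{7/6})$, so $Z'\le Ct$ with the required probability. As $Y^TP_Sv=0$, this gives
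$$\sup_{Y\in\mathcal Y}\|Y^T(A_S-\ell)v\|^2\le CNJ\mu^{4/3}. \tag{8}$$

*Step 3.* By the Chernoff bound, except with probability $e^{-cN\mu}$,
$$v^T(A_S-\ell)v\ge cN\mu. \tag{9}$$

Suppose that (7)–(9) hold and $\lambda_2(A_S)\le\ell$. The form $A_S-\ell$ is then positive definite on no plane. So for every $y$,
$$y^T(A_S-\ell)y\le\frac{(y^T(A_S-\ell)v)^2}{v^T(A_S-\ell)v}.$$
Sum this over the columns of $Y\in\mathcal Y$, and use (8), (9) and $\|\operatorname{diag}(P)\|\le1$. We obtain $F\le CJ\mu^{1/3}$, which contradicts (7). ∎

### S.4 Proof of Theorem 3.2

**Part a).** Choose $z>2$ with $(1+\varepsilon)g(z)>1$, and take $\tau_0<\min(1,z-2)$. By (5), a thin $\tau_0$-acceptable set has $\lambda_2(A_S)\le\ell:=z\nu$.

Fix a thin set with at least $J=\lceil C_1\log(e^2n/N)\rceil$ heavy communities. Let the columns of $X$ be the normalized indicators in $S$ of $J$ of them. Then
$$P_S\succeq(1+\varepsilon)\nu XX^T,\qquad\|X\|_{\rm row}^2\le C\sqrt\mu/N,\qquad J\log n=o(\sqrt\mu).$$
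Put $Y_0=GX$ and $Q=(1+\varepsilon)\nu XX^T+W_S-\ell$. By Lemma S.1, whp
$$\operatorname{tr}Y_0^TQY_0=\nu\big[(1+\varepsilon)\|X^TGX\|_F^2-\operatorname{tr}X^TGX\big]\ge2\eta J\nu,$$
where $\eta=g(z)\big((1+\varepsilon)g(z)-1\big)/3>0$.

Let $Y=Y_0-\mathbf 1a^T$, where $a=Y_0^TP_S\mathbf 1/(\mathbf 1^TP_S\mathbf 1)$. All entries of $P$ are of order $q$, so $\|a\|=O(N^{-1/2})$. The correction has rank one and bounded norm, and $\|Q\|=O(\nu)$, so it changes the trace by $O(\nu)$. For large $C_1$, the trace is still at least $\eta J\nu$.

By Lemma S.1, $Y\in\mathcal Y$ for $v=\mathbf 1$ and a constant $B$ that does not depend on $C_1$. Proposition S.2 gives $\mathbb P(\lambda_2(A_S)\le\ell)\le e^{-cNJ}$, with $c$ independent of $C_1$. There are at most $(en/N)^N$ sets of size $N$. A union bound proves a) once $C_1$ is large.

**Part b).** Suppose that a full set $S$ violates the bound. Let $U$ be its intersection with the host, and let $T$ consist of the $w$ guests in question. Interlacing allows us to delete the other guests, which changes $N$ by a factor $1+o(1)$. It therefore suffices to find a constant $z>2$ such that whp $\lambda_2(A_{U\cup T})>z\nu$ for all such pairs $(U,T)$. By fullness and (3), there are $e^{o(n/K)}$ pairs.

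Fix one pair, and now write $S=U\cup T$ and $v=\mathbf 1_U$. The positive semidefinite matrix
$$\tilde P=P_S-\frac{P_Svv^TP_S}{v^TP_Sv} \tag{10}$$
vanishes outside $T\times T$. Its entries there equal $q\Delta/p$, plus $\Delta$ for pairs in the same community. Testing with $\mathbf 1_T$ gives
$$\lambda_1(\tilde P)\ge\Delta w\Big(\frac qp+\frac1d\Big)\ge u\nu,\qquad u:=2-r^{-2}+\frac\varepsilon{2r}.$$
Let $x$ be a corresponding unit eigenvector. It is supported on $T$. The eigenvalue equation gives $\|x\|_\infty^2\le C/w$, and the violated bound gives $w\ge cw_S$. Hence $\|x\|_\infty^2\le C\sqrt\mu/N$.

Put $\gamma=1/(z-r^{-2}g(z))$. Since $g(2)=1$ and $1\le r\le C$, we can fix $z>2$ so that $u\gamma\ge1+c$. Apply Lemma S.1 to the two columns $x$ and $v/\|v\|$. Whp, the vector $y_0=Gx$ satisfies
$$x^Ty_0=\gamma+o(1),\qquad v^Ty_0=o(\sqrt N).$$
Also $\mathbf 1_T^Ty_0=o(\sqrt N)$, because $w=o(N)$. Thus $a=v^TP_Sy_0/(v^TP_Sv)$ is $o(N^{-1/2})$.

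The vector $y=y_0-av$ belongs to $\mathcal Y$ with $J=1$, and $y^TP_Sy=y_0^T\tilde Py_0$. Therefore
$$y^T(P_S+W_S-z\nu)y\ge\nu\big(u\gamma^2-\gamma-o(1)\big)\ge c\nu.$$
Proposition S.2 bounds the failure probability by $e^{-cn/K}$, and the union bound completes the proof. ∎

### S.5 Proof of Theorem 3.1

Put $z=2+\tau/2$. By (5), it suffices to show that each part has $\lambda_2(A_S)\le z\nu$ with probability $1-o(1/n)$. For a large subset of one community, this follows from (B1). That proves i), and covers the remainders in Shuffle.

For the other parts we use the following criterion. Suppose that $P_S$, after subtraction of a rank-one matrix, is at most $u\nu XX^T$. Then
$$\|H\|<z\ \text{ and }\ u\|X^TGX\|<1\quad\Longrightarrow\quad\lambda_2(A_S)\le z\nu. \tag{11}$$
Indeed, the hypotheses give $z-H-uXX^T\succ0$, and interlacing applies.

For ii), put $k=\lceil(1+\varepsilon)t^2/M(t)\rceil$. Since $M(t)\ge c$, we have $k\le C\min(K,\theta^2)$. Each pooled part is therefore large, and has $\mu\ge cnq/\theta^2\ge cK^2$. Each community contributes a diverging number of nodes to it, so rounding is negligible. We have
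$$N\ge(1-\varepsilon/2-o(1))\frac{M(t)n}{k},\qquad\Delta_l|S\cap C_l|\le(1+o(1))\frac{t\sigma\sqrt n}{k}.$$
Since $(1+\varepsilon)(1-\varepsilon/2)>1$, it follows that $\Delta_l|S\cap C_l|\le u\sigma\sqrt N$ for a constant $u<1$. Thus $S$ is thin, and $P_S-q\mathbf 1\mathbf 1^T\preceq u\nu XX^T$, where $X$ contains the $K=o(\mu)$ normalized indicators. Lemma S.1 and $g(z)<1$ verify (11).

For iii), each part is hosted and has $(1+o(1))n/K^2$ guests from each of $j$ communities. The matrix (10) has rank $j$, is supported on the guests, and has norm
$$(1+o(1))\frac{\Delta n}{K^2}\Big(\frac{jq}p+1\Big)=(1+o(1))\frac{\theta\nu}{r\sqrt K}\Big(\frac{jq}p+1\Big)\le(2-r^{-2}+o(1))\nu.$$
The last step uses $j\le\beta_n$. Let $X$ be an orthonormal basis of its range. By Lemma S.1, $\|X^TGX\|$ is arbitrarily close to $1/(z-r^{-2}g(z))\le1/(z-r^{-2})$, so (11) applies. ∎

### S.6 Proofs of Theorems 3.3 and 3.4 and Corollary 3.5

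**Upper bounds.** The function $t^2/M(t)$ is increasing. So either $\Psi=K$, or the infimum is attained at one of the $\theta_l$. Theorem 3.1 now gives all the upper bounds in Theorems 3.3 and 3.4.

**A counting estimate.** For the lower bounds, it suffices to consider partitions into $k\le\min(K,\theta^2)$ parts. We assume only that the large parts are $\tau_0$-acceptable, and work on the event of Theorem 3.2.

Let $k_h$, $k_t$ and $k_s$ count the hosted parts, the thin parts, and the parts that are not large. Put $a_i=|S_i|/n$ and $s=\sum_{S_i\text{ thin}}\sqrt{a_i}$. We measure numbers of nodes in *units* of $n/K$, and call a node

- *resident* if it belongs to the host of its part;
- *light* if its part is thin and its community is not heavy there;
- *stray* otherwise.

Summing the defining bound over the thin parts gives
$$\#\{\text{light nodes of }C_l\}\le(1+\varepsilon)n_ls/\theta_l. \tag{12}$$
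By Theorem 3.2 and (3), the number of units of strays in large parts is at most
$$\frac C\theta\sum_i\sqrt{a_i}\log(e^2/a_i)\le\frac{C\sqrt k}\theta\log(e^2k)\le C\log(e^2k). \tag{13}$$
Here we used that $\sqrt a\log(e^2/a)$ is increasing and concave on $(0,1]$. The other parts hold at most $\delta k_s$ units.

**Theorem 3.3 and Theorem 3.4 i), ii).** Take $\delta=\varepsilon^2/L$ and $t=s(1+\varepsilon)/(1-\varepsilon)$. By (12), a community with $\theta_l>t$ is either a host or contains at least $\varepsilon/L$ units of strays. Hence
$$\#\{l:\theta_l>t\}\le k_h+\varepsilon k+C\log(e^2k). \tag{14}$$

If $t<\min_l\theta_l$, the left side is $K\ge\Psi$. Otherwise $M(t)\ge c$, and by (12) and (13) the thin parts contain a fraction at most $M(t)+o(1)$ of all nodes. The Cauchy–Schwarz inequality then gives
$$k_t\ge\frac{s^2}{M(t)+o(1)}\ge(1-5\varepsilon)\frac{t^2}{M(t)}.$$
In both cases,
$$(1+\varepsilon)k+C\log(e^2k)\ge(1-5\varepsilon)\Psi.$$
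If $\theta\to\infty$, then $\Psi\to\infty$. As $\varepsilon$ is arbitrary, this proves Theorem 3.3 and Theorem 3.4 ii).

In Theorem 3.4 i), $k$ is bounded, so (14) forces $\theta\le t\le\sqrt k(1+\varepsilon)/(1-\varepsilon)$. For small $\varepsilon$, this excludes every integer $k<c$.

**Theorem 3.4 iii).** Suppose that the model is symmetric, that $\theta^2\ge c'K$ for a constant $c'>1$, and that $k<K$. Let $\mathcal D$ be the union of the $d$ communities that host no part. Then
$$d\ge K-k_h=(K-k)+k_t+k_s.$$
Every node of $\mathcal D$ is light or stray. By (12) and (13),
$$d\le(1+\varepsilon)d\sqrt K/\theta+\delta d+C\log K.$$
For small $\varepsilon$ and $\delta$, it follows that $d$, $k_t$ and $k_s$ are all $O(\log K)$.

A thin part satisfies $N\le KC_0w_S$, so $\sqrt{a_i}\le C/\theta$. By (3), it holds $O(1/K)$ units of each community. A hosted part has $a_i\le2/K$ and holds $O(1/K)$ units of guests. The non-resident nodes therefore total $O(\log K)$ units.

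At most $2d$ hosted parts share their host with another part. Among the rest, only $O(\sqrt K\log K)$ can miss more than $K^{-1/2}$ units of their host. Thus all but $o(K)$ hosted parts are full, and the exceptions hold $o(1)$ units of guests in total.

The thin parts hold $o(d)$ units of $\mathcal D$, and the parts that are not large hold at most $\delta d$. So the full parts must hold at least $(1-\delta-o(1))d$ units of $\mathcal D$. By Theorem 3.2 b), each holds at most
$$\frac{2r-1/r+\varepsilon}{\theta\sqrt K\,(q/p+1/d)}$$
units. There are fewer than $K$ of them, and so
$$(1-\delta-o(1))\Big(\frac{dq}p+1\Big)\le\Big(2r-\frac1r+\varepsilon\Big)\frac{\sqrt K}\theta.$$
We conclude that
$$1\le K-k\le d\le\beta_n+C_L(\varepsilon+\delta)+o(1). \tag{15}$$
Taking $\varepsilon$ and $\delta$ small proves iii).

**Corollary 3.5.** Note that $\beta_n\ge1$ exactly when $\theta^2\le\kappa^2K$. If $\theta^2\ge(1+\varepsilon)\theta_*^2$, then $\beta_n\le1-c$. Applying (15) with sufficiently small parameters excludes $k<K$.

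Now let $\theta^2\le(1-\varepsilon)\theta_*^2$. If $\theta^2\le(1-\varepsilon)K$, then Shuffle$(\theta,\varepsilon)$ has fewer than $K$ parts. Otherwise $\theta^2\asymp K$ and $\beta_n\ge1$, so Absorb$(1)$ is acceptable. ∎

### S.7 Proof of Theorem 3.6

For large sets and $k\le K$, the tolerance (2) tends to zero uniformly, because $t_{1-\alpha/k}=O(\log K)$. Section S.6 used the test only on large parts. Its lower bounds therefore hold for $R_{\rm SMT}$ and for $R_0$.

Now let the model be symmetric, with $q\ge1/L$ and $K\le n^{1/4}$. Whenever $\theta^2=O(K)$, we have $\Delta^2=O(K^3/n)\to0$, and hence $\kappa\to1/2$. So Absorb is never needed. It remains to treat the true partition, and Shuffle$(\theta,\varepsilon)$ with $\theta^2\le K$.

Let $S$ be a part of this Shuffle. Then $N\ge cn/K$, so $K=O(N^{1/3})$. The numbers $|S\cap C_l|$ differ by at most one, so the row sums of the variances of $W_S$ differ by $O(\Delta)=o(1)$.

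Put $\eta=1/(10L)$. Add to $W_S$ an independent diagonal matrix whose entries have independent random signs and deterministic magnitudes in $[\eta,2\eta]$. Choose the magnitudes so that all variance row sums have a common value $\nu_*^2$, and call the result $W'$. Then $W'/\nu_*$ satisfies the hypotheses of (B4), and $\nu_*=(1+o(1))\nu$. Concavity of $x(1-x)$ and Bernstein's inequality give
$$N\hat p_S(1-\hat p_S)\ge\nu_*^2-O(\log n)$$
with probability $1-o(1/n)$.

Apply (B4) at $z=2+\eta N^{-1/2}$ to all pairs of columns of the matrix $X$ of normalized indicators. With probability $1-o(1/n)$,
$$\|X^T(z-W'/\nu_*)^{-1}X\|\le1+O(KN^{-3/8+\omega})=1+o(1).$$
The constant $u$ of Section S.5 is less than one. Hence $\lambda_1(W'+P_S-q\mathbf 1\mathbf 1^T)\le z\nu_*$. Removing the added diagonal and subtracting $\operatorname{diag}(P_S)=pI$, we obtain
$$\lambda_2(A_S)\le2\nu_*+3\eta-p\le2\sqrt{N\hat p_S(1-\hat p_S)}-\frac1{2L}.$$

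For a true community the variance row sums are already equal and $P_S$ has rank one. The same conclusion then follows from the norm bound in (B4).

Thus whp every part satisfies (1) with $\tau=-cN^{-1/2}$. For large $n$ this is smaller than both zero and the tolerance (2). ∎

## References

[1] Jha, C., Li, M. and Barnett, I. (2025). Multiple hypothesis testing to estimate the number of communities in stochastic block models. arXiv:2507.15471.

[2] Holland, P. W., Laskey, K. B. and Leinhardt, S. (1983). Stochastic blockmodels: first steps. *Social Networks* 5.

[3] Baik, J., Ben Arous, G. and Péché, S. (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.* 33.

[4] Benaych-Georges, F. and Nadakuditi, R. R. (2011). The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. *Adv. Math.* 227.

[5] Han, Y., Lee, J. O. and Yang, W. (2023). Spectral properties and weak detection in stochastic block models. arXiv:2309.08183.

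[6] Maïda, M. (2007). Large deviations for the largest eigenvalue of rank one deformations of Gaussian ensembles. *Electron. J. Probab.* 12.

[7] Benaych-Georges, F., Guionnet, A. and Maïda, M. (2012). Large deviations of the extreme eigenvalues of random deformations of matrices. *Probab. Theory Related Fields* 154.

[8] Husson, J. and Ko, J. (2022). Spherical integrals of sublinear rank. arXiv:2208.03642.

[9] Marcus, A., Spielman, D. and Srivastava, N. (2015). Interlacing families II: mixed characteristic polynomials and the Kadison–Singer problem. *Ann. of Math.* 182.

[10] Bickel, P. J. and Sarkar, P. (2016). Hypothesis testing for automated community detection in networks. *J. R. Stat. Soc. B* 78.

[11] Lei, J. (2016). A goodness-of-fit test for stochastic block models. *Ann. Statist.* 44.

[12] Hu, J., Chen, D. and Zhu, J. (2026). From simple to composite perturbations: a unified decomposition framework for stochastic block models. arXiv:2604.06445.

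[13] Wu, Y., Ding, X., Zhang, J., Lan, W. and Tsai, C.-L. (2026). A spectral inference method for determining the number of communities in networks. arXiv:2603.04315.

[14] Latała, R., van Handel, R. and Youssef, P. (2018). The dimension-free structure of nonhomogeneous random matrices. *Invent. Math.* 214.

[15] Talagrand, M. (1995). Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS* 81.

[16] Klein, T. and Rio, E. (2005). Concentration around the mean for maxima of empirical processes. *Ann. Probab.* 33.

[17] Erdős, L., Yau, H.-T. and Yin, J. (2012). Rigidity of eigenvalues of generalized Wigner matrices. *Adv. Math.* 229.

[18] Bloemendal, A., Erdős, L., Knowles, A., Yau, H.-T. and Yin, J. (2014). Isotropic local laws for sample covariance and generalized Wigner matrices. *Electron. J. Probab.* 19.

[19] Abbe, E., Fan, J., Wang, K. and Zhong, Y. (2020). Entrywise eigenvector analysis of random matrices with low expected rank. *Ann. Statist.* 48.
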